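# Exact Limits on What Multitask Optimizers and Task Heads Can Gain in a Two-Layer CNN

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) introduced a model in which pooling tasks lets a two-layer convolutional network learn a weak shared feature that a single task misses. We ask how many of these tasks a better training method could save. We work in their sparse-noise data model, with small initialization and polylogarithmic width, and consider all training runs that obey explicit bounds on their steps and activations. We show that no nonnegative reweighting of tasks or examples with small steps, however adaptive, saves a constant fraction of the tasks. Larger steps save at most an explicit factor. Without feature noise, and with at least logarithmically many noise patches, arbitrary losses and task heads save at most another explicit constant factor. Below that threshold, the learned representation of a shared example is asymptotically independent of its label. Without feature noise the bounds are attained, including their leading constants, and a single task suffices with suitable heads when there are few noise patches. The proofs rest on a conservation law that gives each training example a finite budget.

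## 1 Introduction

Multi-task learning (Caruana, 1997) trains one representation on several tasks, so that structure too faint to be found in one task can be found in their union. Li et al. (2025) study this effect in a two-layer convolutional neural network (CNN). Each example contains noise patches and one feature patch, which holds either a weak feature shared by all tasks or a strong feature specific to its own task. Their theorems state that gradient descent on one task memorizes noise and has constant test error, while gradient descent on polynomially many pooled tasks generalizes.

That comparison fixes the training method: equal task weights, the logistic loss, and one frozen output layer. Practitioners also reweight tasks, project conflicting gradients, order the data, change the loss and train separate heads. If tasks differ in quality, it seems especially natural to give the noisy ones less weight. How much of the benefit of extra tasks can these choices replace?

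We answer this question exactly for two broad classes of methods. The argument has three steps.

1. Backpropagation multiplies all patches of an example by the same coefficient. The feature patch therefore cannot be reinforced without also reinforcing the noise patches.
2. While activations stay bounded, the noise can absorb only a finite total coefficient. This *budget* is set at initialization, whatever the loss, the head or the order of the data.
3. The shared feature can be learned only if the budgets of all examples add up to enough. Plain gradient descent spends essentially the whole budget available to small-step reweighting.

### 1.1 Our Contribution

Let each task have $n$ examples and let the activation have degree $q$. Let task $k$ have shared-feature strength $\alpha_k$ and noise level $\tau_k$, and let $p$ be the fraction of examples carrying the shared feature. Define

$$\Gamma=\frac{pn}{2}\sum_{k=1}^K\Big(\frac{\alpha_k}{\tau_k}\Big)^q .$$

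Our results hold under Condition 3.4, for runs with the step and activation bounds of Definitions 3.2 and 3.3.

- **Reweighting.** Below an explicit value of $\Gamma$, every small-step nonnegative reweighting method has test error at least $p/2-o(1)$ on every task. This holds even if the method knows the features, and it allows weight decay and feature noise. Without feature noise, plain gradient descent succeeds just above the same value.
- **Step size.** Allowing each step to multiply a noise correlation by $1+\kappa$ lowers the threshold by at most an explicit factor, which is $1+\kappa$ when $q=3$. For constant $\kappa$ and no feature noise, this factor is attained.
- **Losses and heads.** Without feature noise and with at least logarithmically many noise patches, we find the exact threshold over all losses and all heads on the pooled representation. It is within a constant factor of the first threshold. Below it, no classifier built on the learned representation beats chance on shared examples.
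- **Few patches.** Without feature noise and with at most $\frac13\log_2n$ noise patches, suitably chosen linear heads succeed with one task.

**Notation.** Limits are taken as $n\to\infty$, and $\log$ is the natural logarithm. We write $z_+=\max\{z,0\}$, and TV denotes total variation distance. The symbols $\mathrm{poly}(n)$ and $\mathrm{polylog}(n)$ denote quantities bounded by fixed powers of $n$ and $\log n$.

## 2 Related Work

**Multi-task Representation Learning.** Our data model and network are those of Li et al. (2025), extended to tasks of unequal quality. Their lower bound of about $p/4$ concerns gradient descent on one task. Collins et al. (2024) prove feature learning in multi-task ReLU networks under a different model. Hanneke & Xu (2026) give statistical limits on adaptation across tasks. The obstruction studied here comes from the training dynamics.

**Multi-task optimizers and reweighting.** Many optimizers combine task gradients with adaptive nonnegative weights (Kendall et al., 2018; Sener & Koltun, 2018; Yu et al., 2020). Kurin et al. (2022) and Xin et al. (2022) found empirically that a sum or fixed weighted sum of the losses does as well. The closest theory we know is that of Zhai et al. (2023), who show that a broad class of reweighting methods returns nearly the same predictor as unweighted training. Their results concern linear models and wide networks in the kernel regime. Ours concern feature learning and also cover arbitrary heads.

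**Optimization and generalization in deep learning.** The race between features and noise is usually analyzed by the tensor power method (Allen-Zhu & Li, 2020; Zou et al., 2021; Shen et al., 2022). For one task, Cao et al. (2022) locate the transition at $n\cdot\mathrm{SNR}^q\approx1$ up to logarithmic factors. Their result is for gradient descent with the logistic loss and a fixed second layer. Integrating a coordinate against the reciprocal of its growth rate is a known device, used for diagonal networks by Woodworth et al. (2020). Marcotte et al. (2023) study conservation laws that hold for all data sets. Our law depends on the data, and we use it to bound what any method in a class can reach.

## 3 Preliminaries

**Problem Setup.** Fix an integer $q\ge3$ and a constant $p\in(0,1)$, and put $\nu=q-2$. There are $K\ge1$ tasks with $n$ independent examples each, and $N=nK$. The features $\mathbf v,\mathbf v_1,\dots,\mathbf v_K$ are the first $K+1$ standard basis vectors of $\mathbb R^d$.

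**Definition 3.1** (Data). An example of task $k$ has a uniform label $y\in\{\pm1\}$ and patches $\mathbf x_0,\dots,\mathbf x_P$, where $P\geq 1$.

- With probability $p$, the example is *shared* and $\mathbf x_0=\alpha_ky\mathbf v$. Otherwise it is *specific* and $\mathbf x_0=y\mathbf v_k$.
- For $h\in[P]$, $\mathbf x_h=\boldsymbol\zeta_h-\beta_hy\mathbf v$, where $0\le\beta_h\le\beta$ is the feature noise. Each $\boldsymbol\zeta_h$ is drawn independently. It is supported on $s$ uniformly chosen non-feature coordinates and has i.i.d. $\mathcal N(0,\tau_k^2/s)$ entries there.

In the notation of Li et al., $P=H-1$, $\alpha_k=\alpha$ and $\tau_k=\sqrt s\,\sigma_p$. We index training examples by $i\in[N]$. We write $k(i)$ for the task of example $i$, $\tau_i$ for its noise level, and $\alpha_i$ for the norm of its feature patch.

The smoothed ReLU $\sigma$ is defined by $\sigma(0)=0$ and $\sigma'(z)=(\min\{z_+,\rho\}/\rho)^{q-1}$. It is convex, it is superadditive on $[0,\infty)$, and $z-\rho\le\sigma(z)\le z_+$. There are $2m$ neurons $(j,r)\in\{\pm1\}\times[m]$, initialized independently as $\mathbf w_{j,r}^{(0)}\sim\mathcal N(0,\sigma_0^2\mathbf I)$. The *representation* $\phi(\mathbf x)\in\mathbb R^{2m}$ and the *fixed head* $F$ are

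$$\phi_{j,r}(\mathbf x)=\sum_{h=0}^P\sigma(\langle\mathbf w_{j,r},\mathbf x_h\rangle),\qquad F(\mathbf x)=\sum_{j,r}j\,\phi_{j,r}(\mathbf x).$$

A head errs when $y$ times its output is nonpositive. A network *succeeds* if it has zero training error and test error $o(1)$ on every task.

A *run* is any finite sequence of updates

$$\mathbf w_{j,r}^{(t+1)}=(1-\lambda_t)\mathbf w_{j,r}^{(t)}+\sum_{i=1}^Njy_i\,c_{i,j,r}^{(t)}\,\nabla_{\mathbf w_{j,r}}\phi_{j,r}^{(t)}(\mathbf x_i),\qquad 0\le\lambda_t\le\tfrac12. \tag{1}$$

The coefficients may depend on anything, including the true features. We call $\langle\mathbf w_{j,r},\boldsymbol\zeta_{i,h}\rangle$ a *noise correlation*. Let $B=n^{\delta/2}$, with $\delta$ as in Condition 3.4 below.

**Definition 3.2** (Reweighting runs). For $\kappa>0$, a *$\kappa$-run* has $c_{i,j,r}^{(t)}=c_i^{(t)}\ge0$ and satisfies the following at all times.

- (R1) $c_i^{(t)}\|\boldsymbol\zeta_{i,h}\|^2\sigma'(z)\le\kappa(1-\lambda_t)z$ whenever $z=\langle\mathbf w^{(t)}_{y_i,r},\boldsymbol\zeta_{i,h}\rangle>0$.
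- (R2) All noise correlations are at most $B$.
- (R3) If $\beta>0$, then also $\sum_ic_i^{(t)}\le\rho/2$.

When $\beta=0$, (R1) says that, apart from weight decay, no step multiplies such a correlation by more than $1+\kappa$. Subject to these bounds, the class contains every decreasing margin loss, every minibatch order and every adaptive nonnegative weighting of tasks or examples. In particular, it contains the momentum-free forms of MGDA (Sener & Koltun, 2018) and PCGrad (Yu et al., 2020) applied to the fixed head.

**Definition 3.3** (Free runs). A *free run* has arbitrary real coefficients and satisfies (R2). In addition, for every $(i,j,r)$, the numbers $\theta_t=|c_{i,j,r}^{(t)}|\tau_i^2/\rho$ satisfy $\theta_t\le1/8$ and $\sum_t\theta_t^2\le B$.

By the chain rule, (1) covers every differentiable objective that depends on the filters through $\phi(\mathbf x_1),\dots,\phi(\mathbf x_N)$, with optional weight decay. The heads may be deep, task-specific and trained by any rule. If the coefficients are a step size times bounded quantities, the conditions on $\theta_t$ hold on any fixed horizon once the step size is small enough.

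**Condition 3.4** (Other requirements). For a constant $\delta>0$ and all $k$, with $R=\max_k\tau_k/\alpha_k$:

1. $m\ge\log^2n$ and $\rho\le1$; also $m,P,1/\rho\le\mathrm{polylog}(n)$ and $K,1/\sigma_0,1/\alpha_k\le\mathrm{poly}(n)$.
2. $s\ge n^\delta$ and $d\ge n^\delta(NPs)^2$.
3. $\alpha_k\le\min\{1,n^{-\delta}\tau_k\}$, $\beta\le n^{-\delta}\alpha_k$ and $\tau_k^q\le n^{1-\delta}$.
4. $\sigma_0\le n^{-\delta}/R$. In particular, $\sigma_0\tau_k\le n^{-\delta}$.

These say that the noise is sparse, the shared feature is weak, the specific features are strong, and the initialization is small. They replace the particular exponents chosen by Li et al., which we do not claim to cover. None of our proofs uses their results.

## 4 Main Results

Define

$$\Gamma_{\rm fix}=\Big(\frac{\log(mP)}{\log m}\Big)^{\nu/2},\qquad \Gamma_{\rm free}=\Big(\frac{\log P}{\log m}\Big)^{\nu/2},\qquad G(\kappa)=\frac{\nu\kappa}{1-(1+\kappa)^{-\nu}}.$$

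Both thresholds are $O(1)$. The function $G$ is increasing with $G(0^+)=1$, and $G(\kappa)/\kappa$ is decreasing. For $q=3$ we have $G(\kappa)=1+\kappa$.

Both theorems assume Condition 3.4 and fix $\epsilon\in(0,1)$. Their conclusions hold with probability $1-o(1)$ over the data and the initialization. The $o(1)$ terms are uniform over runs and tasks.

### 4.1 Reweighting with the Fixed Head

**Theorem 4.1.**

(a) *Let $\kappa=\kappa(n)>0$ and $G(\kappa)\Gamma\le(1-\epsilon)\Gamma_{\rm fix}$. After every $\kappa$-run, of any length, the test error of $F$ is at least $p/2-o(1)$ on every task.*

(b) *Let $\beta=0$ and $\Gamma\ge(1+\epsilon)\Gamma_{\rm fix}$. Take weights $\omega_i\ge1/\mathrm{poly}(n)$ that sum to one, and a step size*

$$1/\mathrm{poly}(n)\le\eta\le\eta_0:=n^{-\delta}\rho/\max\{1,\max_k\tau_k^2\}.$$

*Gradient descent on $\sum_i\omega_i\log(1+e^{-y_iF(\mathbf x_i)})$ succeeds at all times beyond some $T\le\mathrm{poly}(n)$. For any polynomial number of steps, it is a $2n^{-\delta}$-run.*

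(c) *Let $\beta=0$, let $\kappa>0$ be constant, and let $G(\kappa)\Gamma\ge(1+\epsilon)\Gamma_{\rm fix}$. Then some $\kappa$-run succeeds.*

Thus, without feature noise, equal weights are asymptotically optimal among all small-step reweighting methods. This remains true when the tasks differ polynomially in quality.

### 4.2 Arbitrary Losses and Heads

**Theorem 4.2.** *Let $\beta=0$.*

(a) *Let $P\ge7\log(Nm)$ and $\Gamma\le(1-\epsilon)\Gamma_{\rm free}$. After every free run, on every task, the laws of $\phi(\mathbf x)$ on shared test examples with $y=1$ and with $y=-1$ are within $o(1)$ in total variation. Hence every classifier that sees the example only through $\phi(\mathbf x)$ has test error at least $p/2-o(1)$.*

(b) *Let $P\ge7\log(Nm)$ and $\Gamma\ge(1+\epsilon)\Gamma_{\rm free}$. Then some free run succeeds with task-specific linear heads.*

(c) *Let $P\le\frac13\log_2n$. Then some free run succeeds with task-specific linear heads for any value of $\Gamma$, even if $K=1$.*

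Part (a) shows that retraining the head on unlimited data cannot repair the failure. The heads in (b) and (c) are chosen with knowledge of which neurons start best aligned with the features.

### 4.3 Discussion

Consider identical tasks with $\beta=0$, and suppose that $K_0=2(\tau/\alpha)^q/(pn)$ tends to infinity. Up to a factor $1+o(1)$, the number of tasks needed is as follows.

| Method | Tasks needed |
|---|---|
| Gradient descent for polynomial time, as in Theorem 4.1(b) | $\Gamma_{\rm fix}K_0$ |
| Best reweighting with $\kappa=o(1)$ | $\Gamma_{\rm fix}K_0$ |
| Best reweighting with constant $\kappa$ | $\Gamma_{\rm fix}K_0/G(\kappa)$ |
| Best free run, $P\ge7\log(Nm)$ | $\Gamma_{\rm free}K_0$ |
| Best free run, $P\le\frac13\log_2n$ | $1$ |

With many patches, the best loss and head save the factor $(1+\log m/\log P)^{\nu/2}$, which is bounded. For $q=3$ and $m=P$, this factor is $\sqrt2$.

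The class of runs has to be restricted in some way. Theorem 4.1(c) shows that step size matters, and Remark C.2 shows that (R2) cannot be dropped. Our theorems do not cover momentum, coordinatewise methods such as Adam, gradients taken at perturbed weights, or augmentations that recombine patches. Only Theorem 4.1(a) allows feature noise.

## 5 Proof Sketch of Main Results

The main idea is clearest in continuous time, with $\beta=0$, no weight decay, and activations in the polynomial range of $\sigma$. Fix a neuron, and let $u>0$ be its correlation with $y\mathbf v$. For each shared example $i$ of label $y$, let $z_i>0$ be its correlation with one noise patch $\boldsymbol\zeta_i$. Whatever the method does, there are functions $g_i(t)$ with

$$\dot z_i=g_i\|\boldsymbol\zeta_i\|^2z_i^{q-1},\qquad \dot u=\sum_ig_i\alpha_i^qu^{q-1}.$$

Therefore

$$u^{-\nu}-\sum_i\frac{\alpha_i^q}{\|\boldsymbol\zeta_i\|^2}\,z_i^{-\nu}\quad\text{is conserved.}$$

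If this quantity starts positive, it bounds $u^{-\nu}$ from below forever. The following lemmas extend this observation to discrete steps, weight decay and the linear part of $\sigma$.

**Assumptions and notations.** Put $\gamma_t=\prod_{t'<t}(1-\lambda_{t'})$ and

$$\bar{\mathbf w}^{(t)}=\frac{\mathbf w^{(t)}}{\gamma_t\sigma_0},\qquad\rho_t=\frac{\rho}{\gamma_t\sigma_0},\qquad\psi_t(z)=\min\{z_+,\rho_t\}^{q-1},\qquad a_{j,r}^{(t)}=\langle\bar{\mathbf w}_{j,r}^{(t)},j\mathbf v\rangle.$$

Then $\rho_t\le\rho_{t+1}\le2\rho_t$, and $\bar{\mathbf w}^{(0)}$ is standard Gaussian.

### 5.1 Important Lemmas: Tensor Power and Budget

The first lemma is a one-step form of the tensor power method.

**Lemma 5.1.** *Let $u,u'>0$.*

(a) *If $u'\le u+fu^{q-1}$ for a real $f$, then $u'^{-\nu}\ge u^{-\nu}-\nu f$.*

(b) *If $u'\ge u+fu^{q-1}$ and $0\le fu^\nu\le\kappa$, then $u'^{-\nu}\le u^{-\nu}-\nu f/G(\kappa)$.*

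**Lemma 5.2** (Budget). *Suppose $0<x_t\le D\rho_t$ for all $t\le T$. Below, $C$ depends only on $q$.*

(a) *If $g_t\ge0$, $x_{t+1}\ge x_t+g_t\psi_t(x_t)$ and $g_t\psi_t(x_t)\le\kappa x_t$ for all $t<T$, then*

$$\nu\sum_{t<T}g_t\le G(\kappa)x_0^{-\nu}+CD\rho_0^{-\nu}.$$

(b) *Suppose $x_0\le\rho_0$ and $x_{t+1}=x_t+g_t\psi_t(x_t)$, where the $g_t$ are real, $|g_t|\rho_t^\nu\le1/2$ and $\sum_t(g_t\rho_t^\nu)^2\le16D$. Then*

$$\nu\sum_{t<T}g_t\le x_0^{-\nu}+CD\rho_0^{-\nu}.$$

### 5.2 From Budgets to Test Error

With the fixed head, all neurons share one coefficient per example. The budget is then set by the largest of $mP$ Gaussian correlations. With a free head, each neuron has its own coefficient, and only $P$ correlations compete. This accounts for the two thresholds.

**Lemma 5.3.** *Let $a^*=\max_{j,r}|a_{j,r}^{(0)}|$ and $\bar a=(2/\epsilon)^{1/\nu}a^*$. With probability $1-o(1)$, the following hold for all runs, neurons and times. Under the hypotheses of Theorem 4.1(a), $a^{(t)}_{j,r}\le\bar a$. Under those of Theorem 4.2(a), $|a^{(t)}_{j,r}|\le\bar a$.*

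The last lemma shows that fresh noise hides a feature of this size.

**Lemma 5.4.** *Let $\chi(z)=\sigma(bz)$ with $b>0$, and let $Y=\sum_{l=1}^M\chi(Z_l)$ with $Z_l$ i.i.d. standard normal. If $u\ge0$ and $0\le\Delta\le\chi(u)$, then $\mathrm{TV}(Y,Y+\Delta)\le2^{-M}+u$.*

For the upper bounds, we observe that the logistic loss keeps training on an example until its feature is learned or its budget is nearly spent. Complete proofs are in Appendices A to C.

## 6 Conclusion and Future Work

In this model and within the classes studied, each task supplies a fixed amount of progress on the shared feature. Small-step reweighting cannot increase it. With many noise patches and no feature noise, losses and heads increase it by at most a constant factor. It remains open to determine the optimal thresholds with feature noise, to treat $P$ between $\frac13\log_2n$ and $7\log(Nm)$, and to include momentum.

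## A Preparation for the Proofs

### A.1 Gradient Calculations

Dividing (1) by $\gamma_{t+1}\sigma_0$ gives

$$\bar{\mathbf w}_{j,r}^{(t+1)}=\bar{\mathbf w}_{j,r}^{(t)}+\sum_ijy_i\bar c^{(t)}_{i,j,r}\sum_{h=0}^P\psi_t(\langle\bar{\mathbf w}_{j,r}^{(t)},\mathbf x_{i,h}\rangle)\mathbf x_{i,h},\qquad\bar c^{(t)}=\frac{\rho_{t+1}}{\rho\,\rho_t^{q-1}}\,c^{(t)}.$$

Suppose the noise supports are disjoint. Fix a neuron $(j,r)$, drop its indices, and let $z_{i,h}=\langle\bar{\mathbf w},\boldsymbol\zeta_{i,h}\rangle$. One step gives

$$z_{i,h}\leftarrow z_{i,h}+jy_i\bar c_i\|\boldsymbol\zeta_{i,h}\|^2\psi_t(z_{i,h}-\beta_hjy_ia), \tag{2}$$

$$a\leftarrow a+\sum_{i\text{ shared}}\bar c_i\alpha_i\psi_t(\alpha_ijy_ia)-\sum_i\sum_{h\ge1}\bar c_i\beta_h\psi_t(z_{i,h}-\beta_hjy_ia). \tag{3}$$

The correlation $\langle\bar{\mathbf w},j\mathbf v_k\rangle$ obeys (3) with the first sum taken over the specific examples of task $k$ and the last sum omitted. We will use

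$$\psi_t(z)\le\min\{z^{q-1},\rho_t^\nu z\}\ \ \text{for }z\ge0,\qquad|\bar c^{(t)}|\rho_t^\nu\le2|c^{(t)}|/\rho. \tag{4}$$

In these variables, (R1) reads $\bar c_i\|\boldsymbol\zeta_{i,h}\|^2\psi_t(z_{i,h})\le\kappa z_{i,h}$. Condition (R2) reads $z_{i,h}\le D\rho_t$, where $D=B/\rho$.

### A.2 Data Structure

For a feature $\mathbf e\in\{\mathbf v,\mathbf v_1,\dots,\mathbf v_K\}$, let $I(\mathbf e,y)$ be the set of training examples with label $y$ that carry $\mathbf e$. For a set $\mathcal J$ of neurons, define the *budget*

$$b_i(\mathcal J)=\Big[\max_{(j,r)\in\mathcal J,\ h\in[P]}\|\boldsymbol\zeta_{i,h}\|^2\langle\bar{\mathbf w}_{j,r},\boldsymbol\zeta_{i,h}\rangle_+^\nu\Big]^{-1}\in(0,\infty].$$

A maximizing neuron and patch form the *leading pair*. Budgets are evaluated at initialization unless stated otherwise.

**Lemma A.1.** *For each task, fix at most $4m$ nonempty neuron sets, which may depend on the feature coordinates of the initialization. With probability $1-o(1)$, the following hold uniformly.*

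(i) *The training noise supports are disjoint, and $\|\boldsymbol\zeta_{i,h}\|=(1+o(1))\tau_i$. For each label, each task has $(1+o(1))pn/2$ shared examples and $(1+o(1))(1-p)n/2$ specific examples.*

(ii) *All $|\langle\bar{\mathbf w}^{(0)}_{j,r},\mathbf e\rangle|$ and $|\langle\bar{\mathbf w}^{(0)}_{j,r},\boldsymbol\zeta_{i,h}\rangle|/\tau_i$ are at most $\log n$. Both $a^*$ and $\max_ra_{j,r}^{(0)}$ equal $(1+o(1))\sqrt{2\log m}$. Also $\max_r\langle\bar{\mathbf w}^{(0)}_{j,r},j\mathbf v_k\rangle\ge1$.*

(iii) *Let $\mathcal J$ be one of the sets of task $k$, with $M=|\mathcal J|P\ge7\log(Nm)$. For every example of that task, the leading pair has normalized correlation at least $\tau_k/2$. Moreover,*

$$\sum_{i\in I(\mathbf v,y),\ k(i)=k}b_i(\mathcal J)=(1+o(1))\frac{pn}{2}\,\tau_k^{-q}(2\log M)^{-\nu/2}.$$

(iv) *The noise of a test example of task $k$ can be coupled with a standard Gaussian array $(Z_{j,r,h})$, independent of its label and type, so that the following holds with probability $1-o(1)$. For all runs and times, $\langle\bar{\mathbf w}^{(t)}_{j,r},\boldsymbol\zeta_h\rangle=\tau_kZ_{j,r,h}$.*

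*Proof.* (i) Two supports meet with probability at most $s^2/(d-K-1)$, so a union bound gives disjointness, as in Zou et al. (2021). The other claims follow from chi-square and binomial concentration.

(ii) Given data with disjoint supports, the initial correlations with the features and with the unit vectors $\boldsymbol\zeta_{i,h}/\|\boldsymbol\zeta_{i,h}\|$ are i.i.d. standard normal. The claims are standard Gaussian bounds. The last one fails with probability at most $2K\cdot0.85^m=o(1)$.

(iii) Let $X_i$ be the maximum of the $M$ standard normals belonging to example $i$ and $\mathcal J$. Then $b_i(\mathcal J)=(1+o(1))\tau_k^{-q}(X_i)_+^{-\nu}$. We have $\mathbb P(X_i<1)\le0.85^M\le(Nm)^{-1.1}$. A union bound over at most $4mN$ cases shows that all $X_i\ge1$.

Next, $X_i/\sqrt{2\log M}\to1$ in probability. For each fixed small $\epsilon'>0$ and large $M$, we also have $\mathbb P(X_i\le(1-\epsilon')\sqrt{2\log M})\le\exp(-M^{\epsilon'})$. Hence

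$$\mathbb E\max\{1,X_i\}^{-\nu}=(1+o(1))(2\log M)^{-\nu/2}.$$

These variables are independent across examples and lie in $[0,1]$. By Hoeffding's inequality, their average over $\Theta(n)$ examples is within $n^{-1/4}$ of its mean, except with probability $\exp(-\Omega(\sqrt n))$. A union bound finishes the proof of (iii).

(iv) With probability $1-o(1)$, the test supports avoid all training supports. On such coordinates, $\bar{\mathbf w}^{(t)}=\bar{\mathbf w}^{(0)}$ in every run.

Given the initialization and the support of $\boldsymbol\zeta_h$, the vector $(\langle\bar{\mathbf w}^{(0)}_{j,r},\boldsymbol\zeta_h\rangle/\tau_k)_{j,r}$ is $\mathcal N(0,\Sigma)$. Here $\Sigma$ is the empirical second-moment matrix of $s$ standard Gaussian vectors in $\mathbb R^{2m}$, so $\mathbb E\|\Sigma-\mathbf I\|_F^2\le8m^2/s$. Devroye et al. (2018, Theorem 1.1) prove that

$$\mathrm{TV}(\mathcal N(0,\Sigma),\mathcal N(0,\mathbf I))\le\tfrac32\|\Sigma-\mathbf I\|_F$$

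for positive definite $\Sigma$. Summing over the $P$ independent patches gives expected total variation $O(mP/\sqrt s)=o(1)$. Markov's inequality concludes the proof. No union bound over tasks is needed, because these laws do not depend on $k$. ∎

We work on this event from now on.

### A.3 Proofs of Lemmas 5.1, 5.2 and 5.4

*Proof of Lemma 5.1.* Convexity gives $u'^{-\nu}\ge u^{-\nu}-\nu u^{-\nu-1}(u'-u)$, which proves (a). For (b), put $x=fu^\nu$, which we may assume is positive. Then

$$u^{-\nu}-u'^{-\nu}\ge u^{-\nu}\big(1-(1+x)^{-\nu}\big)=\nu f/G(x)\ge\nu f/G(\kappa).\qquad∎$$

*Proof of Lemma 5.2.* Define

$$E=x_T\rho_T^{1-q}+\sum_{t<T}x_{t+1}(\rho_t^{1-q}-\rho_{t+1}^{1-q}).$$

Since $x_{t+1}\le D\rho_{t+1}\le2D\rho_t$, the $t$-th summand is at most $2(q-1)D\int_{\rho_t}^{\rho_{t+1}}x^{1-q}\,dx$. Therefore $E\le5D\rho_0^{-\nu}$.

(a) The sequence $x_t$ is nondecreasing. At a step with $x_t\le\rho_t$, Lemma 5.1(b) gives $\nu g_t\le G(\kappa)(x_t^{-\nu}-x_{t+1}^{-\nu})$. These steps contribute at most $G(\kappa)x_0^{-\nu}$ in total. At any other step, $g_t\le(x_{t+1}-x_t)\rho_t^{1-q}$. These upper bounds are nonnegative at every step, and summation by parts bounds their sum by $E$.

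(b) Let $\Phi_t(x)=-x^{-\nu}/\nu$ on $(0,\rho_t]$, extended to larger $x$ by $\Phi_t'=1/\psi_t$. Put $\vartheta_t=|g_t|\rho_t^\nu\le1/2$. By (4), $|x_{t+1}-x_t|\le\vartheta_tx_t$. Between $x_t$ and $x_{t+1}$, we therefore have $1/\psi_t=(1+O(\vartheta_t))/\psi_t(x_t)$. Integrating gives

$$\Phi_t(x_{t+1})-\Phi_t(x_t)\ge g_t-O(|g_t|\vartheta_t)\ge g_t-O(\vartheta_t^2\rho_0^{-\nu}).$$

We also have

$$\Phi_t(x)-\Phi_{t+1}(x)=\int_0^x\Big(\frac1{\psi_t}-\frac1{\psi_{t+1}}\Big)\le x(\rho_t^{1-q}-\rho_{t+1}^{1-q}),\qquad\Phi_T(x_T)\le x_T\rho_T^{1-q}.$$

Summing over $t$ gives $\sum_tg_t\le-\Phi_0(x_0)+E+O(D\rho_0^{-\nu})$, as required. ∎

*Proof of Lemma 5.4.* With probability $1-2^{-M}$, some $Z_l$ is positive. Condition on the signs and on all coordinates except the first positive one. Then $Y$ is a constant plus $\chi(|Z|)$, with $Z$ standard normal.

The density of $\chi(|Z|)$ is nonincreasing on $(0,\infty)$, because the half-normal density decreases and $\chi'$ does not. The total variation distance from this variable to its shift by $\Delta$ is therefore $\mathbb P(\chi(|Z|)\le\Delta)\le\mathbb P(|Z|\le u)\le u$. ∎

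## B Lower Bounds

In each application of Lemma 5.2, we will have $x_0\le\tau_i\log n$. Condition 3.4 then gives

$$D\rho_0^{-\nu}x_0^\nu\le n^{\delta/2}(\sigma_0\tau_i)^\nu\,\mathrm{polylog}(n)=o(1). \tag{5}$$

So the additive term in that lemma is negligible.

### B.1 Proof of Lemma 5.3

**Reweighting runs.** We use induction on $t$. Assume that $a_{j,r}^{(t')}\le\bar a$ for all neurons and all $t'<t$.

For an example $i$, take its initial leading pair in $\mathcal J_i=\{y_i\}\times[m]$. Let $z_{t'}$ be the normalized correlation of that pair, and let $\boldsymbol\zeta$ be its noise vector. Put

$$x_{t'}=z_{t'}-\beta\bar a,\qquad g_{t'}=\bar c_i^{(t')}\|\boldsymbol\zeta\|^2.$$

Since $z_0\ge\tau_i/2$ and $\beta\bar a=o(\tau_i)$, we have $x_0=(1-o(1))z_0$. Equation (2) and the induction hypothesis give $x_{t'+1}\ge x_{t'}+g_{t'}\psi_{t'}(x_{t'})$. As $z_{t'}$ is nondecreasing, (R1) gives

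$$g_{t'}\psi_{t'}(x_{t'})\le\kappa z_{t'}\le\kappa(z_0/x_0)x_{t'}.$$

Apply Lemma 5.2(a), using (5) and the fact that $G(\kappa)/\kappa$ decreases. This yields

$$\nu\sum_{t'<t}\bar c_i^{(t')}\le(1+o(1))G(\kappa)\,b_i(\mathcal J_i).$$

Set $f_{y,t'}=\sum_{i\in I(\mathbf v,y)}\alpha_i^q\bar c_i^{(t')}$. By Lemma A.1, for both labels $y$,

$$\nu\sum_{t'<t}f_{y,t'}\le(1+o(1))G(\kappa)\Gamma\,(2\log(mP))^{-\nu/2}\le(1-\epsilon/2)(a^*)^{-\nu}. \tag{6}$$

Fix a neuron $(j,r)$, and write $a_{t'}=a_{j,r}^{(t')}$. The last term of (3) is nonpositive. We first show that $a_{t'}\le0$ implies $a_{t'+1}\le0$.

- If $\beta>0$, then (4) and (R3) bound the increase by $(2/\rho)\sum_ic_i^{(t')}|a_{t'}|\le|a_{t'}|$.
- If $\beta=0$, then $a$ is nondecreasing, so $|a_{t'}|\le a^*$. By (6), the increase is at most $f_{-j,t'}|a_{t'}|^{q-1}\le|a_{t'}|$.

Thus if $a_t>0$, all earlier values are positive, and they satisfy $a_{t'+1}\le a_{t'}+f_{j,t'}a_{t'}^{q-1}$. Lemma 5.1(a) and (6) give $a_t^{-\nu}\ge(\epsilon/2)(a^*)^{-\nu}$. This is $a_t\le\bar a$, which closes the induction.

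**Free runs.** Fix a neuron $(j,r)$. Choose $y$ so that $u_t=\langle\bar{\mathbf w}_{j,r}^{(t)},y\mathbf v\rangle$ starts positive. For $i\in I(\mathbf v,y)$, let $x_t$ be the normalized correlation of the initial leading pair in $\{(j,r)\}$, with noise vector $\boldsymbol\zeta$.

Equation (2) has the form required by Lemma 5.2(b), with $g_t=jy\,\bar c_{i,j,r}^{(t)}\|\boldsymbol\zeta\|^2$. By (4), $|g_t|\rho_t^\nu\le4\theta_t\le1/2$. So $x_t$ stays positive, and the remaining hypotheses of that lemma hold.

Set $f_t=jy\sum_{i\in I(\mathbf v,y)}\alpha_i^q\bar c^{(t)}_{i,j,r}$. Lemma 5.2(b), (5) and Lemma A.1(iii) give, for every $t$,

$$\nu\sum_{t'<t}f_{t'}\le(1+o(1))\Gamma\,(2\log P)^{-\nu/2}\le(1-\epsilon/2)(a^*)^{-\nu}. \tag{7}$$

Suppose that $0<u_{t'}\le\bar a$ for all $t'\le t$. Since $\bar a\le\rho_0$, equation (3) gives $u_{t+1}=u_t+f_tu_t^{q-1}$. By (4), $|\bar c_{i,j,r}^{(t)}|\le\tau_i^{-2}\rho_0^{-\nu}$. Because $\Gamma=O(1)$, it follows that

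$$|f_t|u_t^\nu\le\sum_{i\in I(\mathbf v,y)}\Big(\frac{\alpha_i}{\tau_i}\Big)^q\Big(\frac{\tau_i\sigma_0\bar a}{\rho}\Big)^\nu=o(1).$$

So $u_{t+1}>0$. Lemma 5.1(a) and (7) then give $u_{t+1}\le\bar a$. The claim follows by induction, since $|a_{j,r}^{(t)}|=u_t$. ∎

### B.2 Proof of Theorem 4.1(a)

Fix a run, a time and a task, and drop their indices. Put $\bar\sigma(z)=\sigma(\gamma_t\sigma_0z)$. Under the coupling of Lemma A.1(iv), a shared test example has margin

$$yF=\sum_r\big[\bar\sigma(\alpha a_{y,r})-\bar\sigma(-\alpha a_{-y,r})\big]+\sum_{r,h}\big[\bar\sigma(\tau Z_{y,r,h}-\beta_ha_{y,r})-\bar\sigma(\tau Z_{-y,r,h}+\beta_ha_{-y,r})\big].$$

By Lemma 5.3, all $a_{j,r}\le\bar a$. Let $A_-=\max_{j,r}(-a_{j,r})_+$.

*Case 1: $\beta A_-\le n^{-\delta/2}\tau$.* Every shift $\beta_ha_{j,r}/\tau$ has absolute value at most $n^{-\delta/2}$. Removing these shifts changes the law of the Gaussian array by at most $\sqrt{2mP}\,n^{-\delta/2}=o(1)$ in total variation.

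After their removal, superadditivity gives $yF\le Y+\Delta-Y'$. Here $\Delta=\bar\sigma(m\alpha\bar a)$, and $Y,Y'$ are independent sums of $mP$ terms $\bar\sigma(\tau Z)$. Lemma 5.4 with $u=m\alpha\bar a/\tau=o(1)$ gives

$$\mathbb P(Y+\Delta\le Y')\ge\mathbb P(Y\le Y')-o(1)\ge\tfrac12-o(1).$$

*Case 2: $\beta A_->n^{-\delta/2}\tau$.* Then $\alpha A_-\ge n^\delta\beta A_->n^{\delta/2}\tau$. Choose $y$ such that $a_{-y,r}=-A_-$ for some $r$. With probability $1-o(1)$, all $|Z_{j,r,h}|\le\log n$. In that event,

$$yF\le\bar\sigma\big(m\alpha\bar a+mP(\tau\log n+\beta A_-)\big)-\bar\sigma(\alpha A_-)<0,$$

because the first argument is $o(\alpha A_-)$. This label has probability $1/2$.

In both cases, the error on shared examples is at least $1/2-o(1)$. Shared examples have probability $p$. ∎

### B.3 Proof of Theorem 4.2(a)

Under the same coupling, a shared test example has

$$\phi_{j,r}(\mathbf x)=\bar\sigma(\alpha jya_{j,r})+\sum_{h=1}^P\bar\sigma(\tau Z_{j,r,h}).$$

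Given $y$, these $2m$ coordinates are independent. By Lemmas 5.3 and 5.4, deleting the first term of one coordinate changes its law by at most $2^{-P}+\alpha\bar a/\tau$ in total variation.

For either label, the law of $\phi(\mathbf x)$ is therefore within $2m(2^{-P}+\alpha\bar a/\tau)+o(1)=o(1)$ of one law that does not depend on $y$. The labels are equally likely, so every classifier errs with probability at least $1/2-o(1)$ on shared examples. ∎

## C Matching Constructions

Throughout this appendix, $\beta=0$ and $\lambda_t=0$. For sets $\mathcal J_{k,j}\subseteq\{j\}\times[m]$, give task $k$ the linear head

$$F^k=\sum_jj\sum_{(j,r)\in\mathcal J_{k,j}}\phi_{j,r}.$$

Gradient descent on the weighted logistic loss has $c_{i,j,r}=\eta\omega_i\ell_i$ for neurons in $\mathcal J_{k(i),j}$, and $c_{i,j,r}=0$ otherwise. Here $\ell_i=1/(1+\exp(y_iF^{k(i)}(\mathbf x_i)))$.

### C.1 Gradient Descent Spends the Budget

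**Lemma C.1.** *Take $\eta\le\eta_0$ and weights as in Theorem 4.1(b). Start from a point that agrees with the initialization outside the feature coordinates and the training supports. Assume the following at that point.*

- *(S1) All $\langle\bar{\mathbf w}_{j,r},\boldsymbol\zeta_{i,h}\rangle\le\tau_i\log^2n$, and all $\langle\bar{\mathbf w}_{j,r},-j\mathbf e\rangle\le\log n$.*
- *(S2) For each feature $\mathbf e$ and class $j$, some neuron attaining $u=\max_r\langle\bar{\mathbf w}_{j,r},j\mathbf e\rangle$ lies in $\mathcal J_{k(i),j}$ for all $i\in I(\mathbf e,j)$. Moreover, $u\ge1$ and, with budgets evaluated at the starting point,*

$$u^\nu\sum_{i\in I(\mathbf e,j)}\alpha_i^q\,b_i(\mathcal J_{k(i),j})\ge1+\epsilon/2. \tag{8}$$

*Then the network succeeds at all times beyond some $T\le\mathrm{poly}(n)/\eta$. At time $t$, all noise correlations are at most $\log(2t+2)$.*

*Proof.* **Monotonicity.** By (3) and (4), each $\langle\bar{\mathbf w}_{j,r},j\mathbf e\rangle$ is nondecreasing. Its relative change per step is at most $\eta/\rho\le n^{-\delta}$, so it keeps its sign. The maximizing neuron in (S2) remains a maximizer, because its update is increasing in the correlation and includes every example of $I(\mathbf e,j)$.

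By (2), noise correlations with $j=-y_i$ are nonincreasing, and nonpositive noise correlations do not move. The bounds (S1) therefore persist for all neurons of the class opposite to an example's label.

**Every feature grows.** Let $A=n^{\delta/2}R$, so that $\sigma_0A\le n^{-\delta/2}$. Fix $\mathbf e$ and $j$, and let $u_t$ be the maximal correlation. Write $b_i$ for the minimum of $2\alpha_i^{-q}$ and the budget in (8). Since $u_0\ge1$, inequality (8) still holds with these capped budgets.

Put $\bar\eta=\eta/(\rho\rho_0^\nu)$, and take $T\ge4\max_ib_i/(\bar\eta\omega_i)$. One $T\le\mathrm{poly}(n)/\eta$ works for all $\mathbf e$ and $j$.

Suppose that $u_T<A$. For $i\in I(\mathbf e,j)$, define $C_i(t)=\nu\sum_{t'<t}\bar\eta\omega_i\ell_i^{(t')}$. While $C_i(t)\le(1-\epsilon/4)b_i$, Lemma 5.1(a) applies to each positive normalized noise correlation $z$ of example $i$ with a neuron in $\mathcal J_{k(i),j}$. It gives

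$$z_t^{-\nu}\ge z_0^{-\nu}-\|\boldsymbol\zeta\|^2C_i(t)\ge(\epsilon/4)z_0^{-\nu}.$$

The margin of example $i$ is then at most $m\sigma_0\big(A+O(P\tau_i\log^2n)\big)\le1$, so $\ell_i^{(t)}\ge1/4$. Our choice of $T$ therefore forces $C_i(T)\ge(1-\epsilon/4)b_i$.

Since $u_t<A\le\rho_0$, the feature stays in the polynomial range of the activation. Lemma 5.1(b) and (8) now give

$$u_0^{-\nu}-u_T^{-\nu}\ge\frac{\sum_i\alpha_i^qC_i(T)}{G(n^{-\delta})}\ge(1-o(1))(1-\epsilon/4)(1+\epsilon/2)\,u_0^{-\nu}>u_0^{-\nu}.$$

This is impossible. Hence $u_t\ge A$ for all $t\ge T$.

**Classification.** Consider an example of task $k$ whose feature patch has norm $\alpha\in\{\alpha_k,1\}$. The neurons of its own class contribute at least $\sigma(\sigma_0\alpha A)$. By superadditivity, those of the opposite class contribute at most

$$\sigma\big(\sigma_0m(\alpha\log n+P\tau_k\log^2n)\big).$$

This bound holds for every training example. By Lemma A.1(iv), it also holds with probability $1-o(1)$ for a test example. Since $\alpha A\ge n^{\delta/2}\max\{\alpha,\tau_k\}$, the margin is positive.

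**Activations.** Let $z_t\ge0$ be an unnormalized noise correlation of example $i$ with a neuron in $\mathcal J_{k(i),y_i}$. No other noise correlations can increase. The opposite class contributes at most $1$, so the margin is at least $z_t-2$. Therefore

$$z_{t+1}\le z_t+2\eta\tau_i^2e^{2-z_t}\le z_t+e^{-z_t}.$$

This gives $e^{z_{t+1}}\le e^{z_t}+2$, and hence $z_t\le\log(2t+2)$. ∎

**Remark C.2.** With the fixed head and a linear loss, $\ell_i\equiv1$ and $C_i(t)\to\infty$. The growth and classification arguments then apply without (8), so one task suffices. This run satisfies (R1) with $\kappa=2n^{-\delta}$. Thus (R2) cannot be omitted from Theorem 4.1(a).

### C.2 Proofs of Theorem 4.1(b) and Theorem 4.2(b, c)

At initialization, (S1) holds by Lemma A.1(ii). That lemma also gives $b_i\ge\frac12\tau_i^{-q}(\log n)^{-\nu}$ for every neuron set. Since $\tau_k^q\le n^{1-\delta}$, inequality (8) holds for every specific feature. It remains to check (8) for $\mathbf v$.

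*Theorem 4.1(b).* Take $\mathcal J_{k,j}=\{j\}\times[m]$. By Lemma A.1, the left side of (8) is $(1+o(1))\Gamma/\Gamma_{\rm fix}$, so Lemma C.1 applies. It also gives (R2) for any polynomial number of steps. Finally, (R1) holds with $\kappa=2n^{-\delta}$, because $\sigma'(z)\le z/\rho$ and $\eta\le\eta_0$.

*Theorem 4.2(b).* Let $\mathcal J_{k,j}$ consist of the class-$j$ neurons with the largest initial correlations with $j\mathbf v$ and with $j\mathbf v_k$. This set has one or two elements and depends only on feature coordinates. Since $\log(|\mathcal J_{k,j}|P)=(1+o(1))\log P$, the left side of (8) is $(1+o(1))\Gamma/\Gamma_{\rm free}$. So Lemma C.1 applies, with uniform weights.

Stop the run at time $T$. We have $\theta_t\le\eta\tau_i^2/\rho\le n^{-\delta}$ and $\sum_{t<T}\theta_t^2\le\eta\,\mathrm{poly}(n)$. For a small enough inverse-polynomial $\eta$, this is a free run.

*Theorem 4.2(c).* Use the same heads and the same run. An example has infinite budget if all of its at most $2P$ relevant initial noise correlations are negative. This happens independently across examples, with probability at least $2^{-2P}\ge n^{-2/3}$. With probability $1-o(1)$, the first task has such a shared example of each label. Then (8) holds whatever the value of $\Gamma$. ∎

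### C.3 Proof of Theorem 4.1(c)

Choose a constant $L$ with $(1+\kappa)^{-L\nu}\le\epsilon/4$. We treat the two classes $j$ in turn. Let $u=\max_ra_{j,r}$ and

$$\mathcal I=u^\nu\sum_{i\in I(\mathbf v,j)}\alpha_i^qb_i,$$

where $b_i=b_i(\{j\}\times[m])$ is evaluated at the current weights. Initially, $G(\kappa)\mathcal I\ge1+\epsilon-o(1)$.

Go through the examples of $I(\mathbf v,j)$ one at a time. On each, take $L$ steps with $\bar c_i=\kappa b_i$ and all other coefficients zero. Stop as soon as $\mathcal I\ge2$.

Each step multiplies the leading noise correlation of example $i$ by $1+\kappa$, and multiplies no positive correlation of that example by more. All these correlations stay below $(1+\kappa)^L\tau_i\log n\le\rho_0$. Thus (R1) and (R2) hold, and each step divides $b_i$ by $(1+\kappa)^\nu$. The $L$ steps on example $i$ spend

$$\nu\sum_t\bar c_i^{(t)}=G(\kappa)\big(1-(1+\kappa)^{-L\nu}\big)b_i^{(0)}\ge(1-\epsilon/4)G(\kappa)\,b_i^{(0)}.$$

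While $\mathcal I<2$, we have $u=O(u_0)$, because the budgets fall by only a constant factor. So $u$ stays in the polynomial range.

Within one task, the budgets of the $\Theta(n)$ examples in $I(\mathbf v,j)$ agree up to polylogarithmic factors, by Lemma A.1. Each example therefore accounts for a fraction at most $\mathrm{polylog}(n)/n$ of $\mathcal I$. The relative change of $u$ in one step is $\kappa\alpha_i^qb_iu^\nu\le\mathrm{polylog}(n)/n$. Negative feature correlations have absolute value at most $\log n\le u\log n$, so their relative changes are also $o(1)$ and they keep their sign.

If the procedure completed all its steps, Lemma 5.1(b) would give

$$u_0^{-\nu}\ge(1-o(1))(1-\epsilon/4)(1+\epsilon)\,u_0^{-\nu},$$

which is impossible. So it stops with $\mathcal I\ge2$.

These steps leave unchanged the value of $\mathcal I$ for the other class, as well as the specific features and the budgets of the specific examples. After both classes have been treated, (S1) and (S2) hold for the fixed head. Finish with gradient descent at step size $\eta_0$ and uniform weights. Lemma C.1 shows that the network succeeds. This last phase satisfies (R2), and it satisfies (R1) because $2n^{-\delta}\le\kappa$. ∎
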